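\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\nacc}{n_{\mathrm{acc}}}
\newcommand{\nrng}{n_{\mathrm{rng}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{The Asymptotically Exact Sample Complexity of\\ Privately Learning a High-Dimensional Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the number of samples needed to learn a $d$-dimensional Gaussian to total variation distance $\alpha$, with high probability, under $\frac{\eps^2}{2}$-concentrated differential privacy. If the mean has norm at most $R$ and the covariance lies between $I$ and $\kappa I$, then as $d\to\infty$ and $\alpha\to0$ this number is
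\[
(1+o(1))\max\left\{\frac{d^2}{8\pi\alpha^2}\left(1+\sqrt{1+\frac{16\pi\alpha^2}{\eps^2}}\right),\ \frac{\sqrt{d^2\log\kappa+8d\log R}}{2\eps}\right\},
\]
under mild limits on the growth of the parameters. The upper bound is attained in polynomial time. The lower bound holds for all learners, including improper ones. The formula is a maximum and not a sum: to first order, uncertainty about the range of the parameters costs nothing until the packing bound makes learning impossible.
\end{abstract}

\section{Introduction}

Estimating a Gaussian is the model problem of high-dimensional statistics, and so it is a natural place to measure the cost of differential privacy~\cite{DMNS06}. Kamath, Li, Singhal and Ullman~\cite{KLSU19} studied this problem under zero-concentrated differential privacy (zCDP). Their main theorem gives a polynomial-time $\frac{\eps^2}{2}$-zCDP algorithm that learns any $\cN(\mu,\Sigma)$ with $\|\mu\|_2\le R$ and $I\preceq\Sigma\preceq\kappa I$ to total variation distance $\alpha$ from
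\begin{equation}\label{eq:klsu}
\tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}+\frac{d^{3/2}\log^{1/2}\kappa+d^{1/2}\log^{1/2}R}{\eps}\right)
\end{equation}
samples. Here $\tilde O$ suppresses factors polylogarithmic in $d$, $1/\alpha$, $1/\eps$, $\log\kappa$ and $\log R$. Later work treated other privacy notions and showed that the second term is necessary. These results leave constant or logarithmic factors undetermined, and in the most interesting regime those factors are the whole cost of privacy.

\begin{quotation}
\noindent\emph{Example:} Let $\eps=\alpha$, and let $\kappa$ and $R$ be moderate. The first two terms of~\eqref{eq:klsu} are then equal, and the bound cannot tell us whether privacy requires one percent more data or a thousand times more. We will see that the optimal private learner needs $(1+\sqrt{1+16\pi})/2\approx4.08$ times as many samples as the empirical mean and covariance do.
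\end{quotation}

This paper gives such an answer across the parameter range, including the dependence on $\kappa$ and $R$. There are two parts.
\begin{itemize}
\item We design an efficient learner in which locating the Gaussian and estimating it precisely each get almost the entire privacy budget.
\item We prove that no private learner, efficient or not, can improve its leading constant.
\end{itemize}

\subsection{Our Results}

Throughout, $0<\eps\le1$, $\kappa\ge2$ and $R\ge1$, and logarithms are natural. Let $\cG$ be the set of pairs $(\mu,\Sigma)$ with $\|\mu\|_2\le R$ and $I\preceq\Sigma\preceq\kappa I$. Define
\[
\nacc=\frac{d^2}{8\pi\alpha^2}\left(1+\sqrt{1+\frac{16\pi\alpha^2}{\eps^2}}\right),\qquad
\nrng=\frac{\sqrt{d^2\log\kappa+8d\log R}}{2\eps},\qquad
n_\star=\max\{\nacc,\nrng\}.
\]

\subsubsection{An Optimal Efficient Learner}

\begin{theorem}[Upper bound]\label{thm:upper}
For each $\eta>0$ there are $d_0,\alpha_0>0$ with the following property. Suppose that $d\ge d_0$, that $\alpha\le\alpha_0$, and that $1/\alpha$, $1/\eps$, $\log\kappa$ and $\log R$ are at most $e^{\sqrt d}$. Then some polynomial-time $\frac{\eps^2}{2}$-zCDP algorithm uses at most $(1+\eta)n_\star$ samples and, for every $(\mu,\Sigma)\in\cG$, returns a Gaussian within total variation distance $\alpha$ of $\cN(\mu,\Sigma)$ with probability at least $1-1/d$.
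\end{theorem}

The growth condition fails only when $d$ is smaller than the square of a logarithm that~\eqref{eq:klsu} already suppresses. We measure running time in the real-number model, with elementary functions, the normal distribution function, eigendecompositions, and uniform and Gaussian sampling as exact primitives.

\subsubsection{A Matching Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\eta>0$ there are $d_0,\alpha_0,\beta_0>0$ with the following property. Let $d\ge d_0$ and $\alpha\le\alpha_0$. Suppose an $\frac{\eps^2}{2}$-zCDP algorithm takes $n$ samples and, for every $(\mu,\Sigma)\in\cG$, returns a distribution within total variation distance $\alpha$ of $\cN(\mu,\Sigma)$ with probability at least $1-\beta_0$. Then $n\ge(1-\eta)n_\star$. The output need not be a Gaussian.
\end{theorem}

Both theorems are asymptotic. We do not determine the exact constant for a fixed dimension, a fixed accuracy, or a fixed failure probability such as $1/3$.

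\subsubsection{Comparison to Earlier Bounds}

The best earlier efficient zCDP bound that we know is~\eqref{eq:klsu}. The pure-DP learner of Hopkins, Kamath, Majid and Narayanan~\cite{HKMN23} also satisfies zCDP, but its range term is $\tilde O((d^2\log\kappa+d\log R)/\eps)$. Relative to~\eqref{eq:klsu}, Theorem~\ref{thm:upper} saves a factor $\sqrt d$ in the condition-number term and removes the hidden logarithms. Our main contribution goes past the order of growth: we identify the leading constants, and the exact way in which sampling error, privacy noise and range combine. Learners with no range term~\cite{AAK21,AL22,KMSSU22,KMV22,HKMN23} satisfy only approximate DP, to which Theorem~\ref{thm:lower} does not apply.

\subsection{Techniques}

Write $\rho=\eps^2/2$.

\medskip\noindent\textbf{Starting Point: Precondition, Then Add Noise.}
As in~\cite{KLSU19}, suppose we have found a transformation that makes the data nearly standard. The clipped empirical covariance then has sensitivity about $\sqrt2\,d/n$. The Gaussian mechanism with budget $\rho$ has squared Frobenius error about $d^2/n+d^4/(2\rho n^2)$. An error matrix $E$ with no dominant eigenvalue corresponds to total variation distance about $\|E\|_F/(2\sqrt\pi)$, which gives $\nacc$. The obstacle is finding the transformation. There are about $e^H$ essentially different Gaussians in $\cG$, where $H=\frac{d^2}{8}\log\kappa+d\log R$, and selecting one needs budget $H/n^2$. When $\nrng$ is comparable to $\nacc$, composing the two stages loses a constant factor.

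\medskip\noindent\textbf{Spending the Budget Twice.}
We give each candidate preconditioner a score, roughly the number of samples that do not fit it, and subject the score to a noisy test. Rejecting bad candidates except with probability $e^{-H}$ takes the whole budget. However, the test only has to vary with the data when the score is large, and the covariance estimate only has to be informative when the score is small. We arrange that on any two neighboring datasets at most one of them changes.

\medskip\noindent\textbf{Hiding the Proposal.}
The candidate comes from a subsample-and-aggregate step whose cost does not depend on the range. That step is not zCDP, since it can propose candidates that are impossible on a neighboring dataset. It would become private if we added a small constant density over all candidates, but the added mass can be far larger than one. The part of that mass which \emph{passes the test}, on the other hand, is tiny, and we sample it exactly in polynomial time. This is possible because a candidate that fits even a small fraction of the data is approximately described by a short list of samples and a low-rank correction.

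\medskip\noindent\textbf{The Lower Bound.}
We show that the reciprocal of the Fisher information of a private output is at least the \emph{sum} of a sampling term and a privacy term. This lower bounds the posterior entropy of the covariance. In the other direction, the Brunn--Minkowski inequality limits the volume of the covariances that any one output can approximate.

\subsection{Additional Related Work}

\noindent\emph{Private Gaussian Estimation.}
Besides the works above, \cite{BDKU20} gives a practical version of private preconditioning and \cite{AKT23} gives efficient robust learners. Lower bounds of order $d^2/(\alpha\eps)$ under approximate DP were developed in~\cite{KMS22,Nar24,PH25}.

\medskip\noindent\emph{Constants and Fisher Information.}
Smith~\cite{Smi11} obtained asymptotically efficient private estimators in a regime where the privacy noise is negligible. For mean estimation, \cite{CDMM26} attains the optimal constant on the non-private term. The high-dimensional optimality of Gaussian noise among additive mechanisms is studied in~\cite{DSZ21,WBP26}. The closest precursor of Lemma~\ref{lem:fisher} is due to Cai and Li~\cite{CL26}. In the notation of that lemma they prove $J\le\min\{nN,(e^{2\rho}-1)n^2\}$, which has the right order but can be larger than our bound by a factor of about three.

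\medskip\noindent\emph{Borrowed Tools.}
Our proposal step is the weighted aggregation of~\cite{AL22,TCKMS22}, in the propose-test-release style of~\cite{DL09}. Removing a privacy failure probability by smoothing and mixing with a uniform distribution is a known device; see~\cite{LWMW25}. Our score combines the packing programs of robust estimation~\cite{CDGW19} with the use of such programs as low-sensitivity scores~\cite{HKMN23}. That fourth moments locate a covariance in relative Frobenius norm from a minority of the data is an idea from list-decodable estimation~\cite{DKLPP23}. The exact sampler uses the canonical-representative trick of Karp and Luby~\cite{KL83}, and the short lists are found by the greedy method of~\cite{Zou12}.

\section{Preliminaries}

Two datasets in $(\R^d)^n$ are \emph{neighbors} if one is obtained from the other by replacing one point. An algorithm $M$ is \emph{$\rho$-zCDP} if $D_\lambda(M(X)\|M(X'))\le\lambda\rho$ for all neighbors $X,X'$ and all $\lambda>1$, where $D_\lambda$ is R\'enyi divergence. If this holds for one given pair, we say that $M$ \emph{costs $\rho$} on that pair. We use the following facts from~\cite{BS16}.
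\begin{itemize}
\item Post-processing does not increase $D_\lambda$, and $D_\lambda(P\|Q)\le\log\sup dP/dQ$.
\item Bounds on $D_\lambda$ add under adaptive composition, for each fixed pair and each order $\lambda$.
\item If a statistic moves by at most $\Delta$ in Euclidean norm, releasing it with $\cN(0,\sigma^2I)$ noise costs $\Delta^2/(2\sigma^2)$.
\item The outputs of a $\rho$-zCDP algorithm on any two datasets have KL divergence at most $\rho n^2$.
\end{itemize}

\noindent\textbf{Conventions.}
Fix $\gamma>0$ below a sufficiently small absolute constant. We assume that $\alpha\le\gamma^2$ and that $d$ is sufficiently large in terms of $\gamma$. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. The notation $o(\cdot)$ refers to $d\to\infty$ with $\gamma$ fixed, uniformly in the other parameters. Put
\[
\rho=\eps^2/2,\qquad H=\tfrac{d^2}{8}\log\kappa+d\log R,\qquad H'=d\log\kappa+d^2\log d .
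\]
Then $H'=o(H+d^4)$, and
\begin{equation}\label{eq:roots}
\frac{d^2}{\nacc}+\frac{d^4}{2\rho\,\nacc^2}=4\pi\alpha^2,\qquad \rho\,\nrng^2=H.
\end{equation}
We treat the symmetric matrices $\Sym_d$ as a Euclidean space of dimension $N=d(d+1)/2$ under the Frobenius norm. The letters $g$ and $G$ denote fresh standard Gaussians in $\R^d$ and $\Sym_d$. We write $\|A\|_2$ for the operator norm and $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|_2$. To \emph{clip} a vector to a radius is to project it onto the centered ball of that radius.

\subsection{From Frobenius Error to Total Variation}

\begin{lemma}\label{lem:tv}
If $E\in\Sym_d$ and $\|E\|_F\le1/2$, then
\[
\tv\big(\cN(0,I),\cN(0,I+E)\big)=\frac{\|E\|_F}{2\sqrt\pi}\pm O\big(\|E\|_2+\|E\|_F^2\big).
\]
\end{lemma}
\begin{proof}
We may take $E$ diagonal, with entries $e_i$. Let $r(g)$ be the likelihood ratio of the second Gaussian to the first, and let $Z=\frac12\sum_ie_i(g_i^2-1)$. Direct integration gives $\E r^2=\prod_i(1-e_i^2)^{-1/2}$ and $\E[(r-1)Z]=\E Z^2=\frac12\|E\|_F^2$. Hence $\E(r-1-Z)^2=O(\|E\|_F^4)$, and the distance is $\frac12\E|Z|\pm O(\|E\|_F^2)$.

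For independent centered variables $Z_i$ of total variance $\sigma^2$, the $L^1$ Berry--Esseen theorem~\cite{CGS11} gives $\E|\sum Z_i|=\sigma\sqrt{2/\pi}\pm O(\sum\E|Z_i|^3/\sigma^2)$. In our case this is $\|E\|_F/\sqrt\pi\pm O(\|E\|_2)$.
\end{proof}

\subsection{The Geometry of the Parameter Space}

Let $\Theta$ be the set of all $\theta=(\mu,\Sigma)$ with $\Sigma\succ0$. Densities on $\Theta$ are taken with respect to
\[
\nu(d\theta)=d^{N/2}(\det\Sigma)^{-(d+2)/2}\,d\mu\,d\Sigma .
\]
The map $(\mu,\Sigma)\mapsto(A\mu+a,A\Sigma A^\top)$ has Jacobian $|\det A|^{d+2}$, so $\nu$ is invariant under affine changes of coordinates.

Call $\theta,\theta'\in\Theta$ \emph{$B$-close} if $B^{-1}\Sigma\preceq\Sigma'\preceq B\Sigma$ and both $\|\mu-\mu'\|_\Sigma$ and $\|\mu-\mu'\|_{\Sigma'}$ are at most $B\sqrt d$. If $\theta'$ is $B$-close to $\theta$ and $B'$-close to $\theta''$, then $\theta$ and $\theta''$ are $2BB'$-close. Define
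\[
W(\theta)=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}.
\]
By changing coordinates so that $\theta=(0,I)$, we see that
\begin{equation}\label{eq:W}
(1-t)W(\theta)\preceq W(\theta')\preceq(1+t)W(\theta)\ \Longrightarrow\
\|\mu'-\mu\|_\Sigma\le t,\quad \|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_2\le t+t^2 .
\end{equation}

Let $K_\theta$ be the law of
\[
\Big(\mu+\Sigma^{1/2}g,\ \ \Sigma+\tfrac{1}{10\sqrt d}\,\Sigma^{1/2}G\,\Sigma^{1/2}\Big),
\]
where a result outside $\Theta$ is replaced by the failure symbol $\bot$. This family of laws commutes with affine changes of coordinates. We write $K_\theta(\theta')$ for the density on $\Theta$.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $C_0$ for which the following hold.
\begin{enumerate}
\item[(a)] $K_\theta(\theta')\le e^{C_0d^2}$ for all $\theta,\theta'$.
\item[(b)] $K_\theta(\theta')\ge e^{-C_0d^2}$ if $\theta'$ is $40$-close to $\theta$. In particular, the set of such $\theta'$ has $\nu$-measure at most $e^{C_0d^2}$.
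\item[(c)] Under the hypothesis of~\eqref{eq:W}, $D_\lambda(K_\theta\|K_{\theta'})=O(\lambda d^2t^2)$ for $1<\lambda\le c/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\theta=(0,I)$ and write $\theta'=(v,I+E)$. Then
\[
K_\theta(\theta')=(2\pi)^{-d/2}(50/\pi)^{N/2}\exp\big(-\tfrac12\|v\|_2^2-50d\|E\|_F^2\big)\det(I+E)^{(d+2)/2}.
\]
Part (a) follows from $\log\det(I+E)\le\sqrt d\,\|E\|_F$. In part (b), each of $\|v\|_2^2$, $\|E\|_F^2$ and $|\log\det(I+E)|$ is $O(d)$.

For (c), it suffices to compare the two Gaussians before the replacement by $\bot$. Rescale so that the first is standard, in dimension $d+N$. By~\eqref{eq:W}, the second has a mean $u$ of norm $O(dt)$ and covariance eigenvalues $1+x_i$ with $|x_i|=O(t)$. In its eigenbasis the divergence equals
\[
\sum_i\left[\frac{\lambda u_i^2}{2(1+\lambda x_i)}+\frac{\lambda\log(1+x_i)-\log(1+\lambda x_i)}{2(\lambda-1)}\right].
\]
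The second numerator has derivative $\lambda(\lambda-1)x_i/((1+x_i)(1+\lambda x_i))$. So when $|\lambda x_i|\le1/2$, the $i$th term is at most $\lambda(u_i^2+x_i^2)$.
\end{proof}

Our candidates will lie in the following enlargement of $\cG$:
\[
\Omega=\big\{(\mu,\Sigma):\ \|\mu\|_\infty\le R+5\sqrt{d\kappa},\ \ \tfrac13I\preceq\Sigma\preceq3\kappa I\big\}.
\]

\begin{lemma}\label{lem:volume}
We have $\nu(\cG)\ge e^{H-O(H')}$. Moreover, there is a distribution $P_\Omega$ on $\Omega$ with density at least $e^{-H-O(H')}$ throughout $\Omega$. It can be sampled, and its density evaluated, in polynomial time.
\end{lemma}
\begin{proof}
Write $\Sigma=U\operatorname{diag}(e^{t_1},\dots,e^{t_d})U^\top$, and let $dU$ be Haar probability measure. Weyl's integration formula and Mehta's integral~\cite{Meh04} show that $\nu$ is the image of $\mathcal J(t)\,d\mu\,dt\,dU$, where
\[
\mathcal J(t)=c_d\,e^{-\sum_it_i/2}\prod_{i<l}2\sinh\frac{|t_i-t_l|}{2},\qquad
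c_d=d^{N/2}(2\pi)^{(N-d)/2}\prod_{i=1}^d\frac{\Gamma(3/2)}{\Gamma(1+i/2)} .
\]
Note that $|\log c_d|=O(d^2\log d)$.

To define $P_\Omega$, draw $\mu$ uniformly from its cube, $t$ uniformly from $[-\log3,\log3\kappa]^d$, and $U$ from Haar measure. The density is the reciprocal of $\mathcal J(t)(2R+10\sqrt{d\kappa})^d(\log9\kappa)^d$. The convex function $\sum_{i<l}|t_i-t_l|$ is largest at a vertex of the cube, so it is at most $\frac{d^2}{4}\log9\kappa$. Thus $\mathcal J(t)\le\kappa^{d^2/8}e^{O(H')}$, which gives the density bound.

For $\nu(\cG)$, confine the $t_i$ to intervals of length $1/(10d)$ that are at least $1/(10d)$ apart. Place $\lfloor d/2\rfloor$ of the intervals in $[0,1/5]$ and the others in $[\log\kappa-1/5,\log\kappa]$. Since $2\sinh(x/2)\ge e^{x/2}/(20d)$ for $x\ge1/(10d)$, we get $\mathcal J(t)\ge\kappa^{d^2/8}e^{-O(H')}$ on this region. Finally, the ball of admissible means has volume at least $(R/\sqrt d)^d$.
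\end{proof}

\section{Proposing a Preconditioner}\label{sec:propose}

Sections~\ref{sec:propose}--\ref{sec:learner} prove Theorem~\ref{thm:upper}. In these sections $n=\lceil(1+3\gamma)n_\star\rceil$. By~\eqref{eq:roots} and the growth condition,
\begin{equation}\label{eq:n}
n\ge\frac{d^2}{4\pi\alpha^2},\qquad \rho n^2\ge\frac{d^4}{8\pi\alpha^2},\qquad \rho n^2\ge(1+3\gamma)^2H,\qquad \log\frac n\rho=O(\sqrt d).
\end{equation}
We also set
\[
\rho_0=\gamma\rho,\qquad b=d^{-2},\qquad \tau=e^{-(C_0+2)d^2}.
\]

\subsection{A Coarse Proposal}

\begin{algorithm}[$\textsc{Propose}(X)$]\leavevmode
\begin{enumerate}
\item Form $k=\lfloor n/(1000d)\rfloor$ disjoint blocks of $1000d$ points. Let $W_i$ be the average of $\binom x1\binom x1^{\!\top}$ over the points $x$ of block $i$.
\item Say that blocks $i,l$ \emph{agree} if $W_i,W_l\succ0$ and $\frac12W_l\preceq W_i\preceq2W_l$. Let $a_i$ be the fraction of blocks that agree with $i$. Put $u_i=\max\{0,3a_i-2\}$ and $U=\sum_iu_i$.
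\item If $U<k/4$ or $U+\cN(0,8/\rho_0)<3k/4$, return $\bot$.
\item Define $\bar\theta$ by $W(\bar\theta)=\sum_iu_iW_i/U$. Draw $\tilde\theta\sim K_{\bar\theta}$ and then $\theta_0\sim K_{\tilde\theta}$. Return $\theta_0$, or $\bot$ if either draw fails.
\end{enumerate}
\end{algorithm}

Let $f_X$ be the density on $\Theta$ of the output. The next lemma says that adding the constant $\tau$ to this density makes it private, after any fixed thinning $\phi$ that leaves the added mass small.

\begin{lemma}\label{lem:floor}
Let $X,X'$ be neighbors, and let $\phi:\Theta\to[0,1]$ satisfy $\tau\int\phi\,d\nu\le b/2$. Let $Q_X$ have density $q_X=((1-b)f_X+\tau)\phi$ on $\Theta$, with its remaining mass on $\bot$. Define $Q_{X'}$ in the same way, with the same $\phi$. Then $D_\lambda(Q_X\|Q_{X'})\le4\lambda\rho_0$ for all $\lambda>1$.
\end{lemma}
\begin{proof}
Primes denote quantities computed from $X'$. Put $\tilde\theta=\bot$ if Step 3 stops the algorithm. Only one block changes, and each other weight moves by at most $3/k$, so $|U-U'|\le4$. By~\eqref{eq:n} and $\alpha\le\gamma^2$,
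\begin{equation}\label{eq:k}
\rho_0k^2\ge cd^2/\gamma^3 .
\end{equation}

Let $\delta=e^{-(2C_0+3)d^2}$. Suppose that for some $x\ge0$ and every $[0,1]$-valued function $F$,
\begin{equation}\label{eq:approx}
\E_XF(\tilde\theta)\le e^x\,\E_{X'}F(\tilde\theta)+\delta .
\end{equation}
Take $F(\tilde\theta)=e^{-C_0d^2}K_{\tilde\theta}(\theta_0)$ with $F(\bot)=0$, which is allowed by Lemma~\ref{lem:kernel}(a). Since $q_{X'}\ge\tau\phi$, we obtain $q_X\le(e^x+\delta e^{C_0d^2}/\tau)q_{X'}$. Next take $F(\tilde\theta)=1-\int K_{\tilde\theta}\phi\,d\nu$ with $F(\bot)=1$. Since $Q_{X'}(\bot)\ge b/2$, we obtain $Q_X(\bot)\le(e^x+2\delta/b)Q_{X'}(\bot)$. Both additive errors are at most $e^{-d^2}\le\rho_0$. Therefore~\eqref{eq:approx} implies
\begin{equation}\label{eq:pure}
D_\lambda(Q_X\|Q_{X'})\le x+\rho_0\qquad\text{for all }\lambda>1 .
\end{equation}

\emph{Case 1: $\min\{U,U'\}<k/4$.} Both totals are below $k/2$, so on either dataset Step 3 is passed with probability at most $e^{-c\rho_0k^2}\le\delta$. Thus~\eqref{eq:approx} holds with $x=0$, and~\eqref{eq:pure} finishes this case.

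\emph{Case 2: $U,U'\ge k/4$.} Any two blocks of positive weight, from either dataset, agree with a common unchanged block. Their matrices are therefore within a factor $4$ of each other, and so within a factor $4$ of $\bar W=W(\bar\theta)$. Now
\[
U'(\bar W'-\bar W)=\sum_iu_i'(W_i'-\bar W)-\sum_iu_i(W_i-\bar W).
\]
After merging the terms of each unchanged block, the coefficients have total absolute value at most $5$. Hence the right side lies between $-15\bar W$ and $15\bar W$, and the hypothesis of~\eqref{eq:W} holds with $t=60/k$.

The noisy total costs $\rho_0$. By Lemma~\ref{lem:kernel}(c) and~\eqref{eq:k}, the two laws of $\tilde\theta$ thus have divergence at most $2\lambda\rho_0$ for all $\lambda\le\omega:=ck$. The law $Q_X$ is a post-processing of $\tilde\theta$: with probability $1-b$, draw $\theta_0$ and keep it with probability $\phi(\theta_0)$; otherwise draw from a fixed distribution with density $\tau\phi/b$ on $\Theta$. This proves the lemma for $\lambda\le\omega$.

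By Markov's inequality at order $\omega$, the likelihood ratio of $\tilde\theta$ exceeds $e^{3\omega\rho_0}$ with probability at most $e^{-(\omega-1)\omega\rho_0}\le\delta$ under $X$. So~\eqref{eq:approx} holds with $x=3\omega\rho_0$, and~\eqref{eq:pure} covers $\lambda>\omega$.
\end{proof}

\subsection{Refining the Proposal}

\begin{algorithm}[$\textsc{Refine}(X,\theta_0)$, where $\theta_0=(\mu_0,\Sigma_0)$]\leavevmode
\begin{enumerate}
\item Clip the vectors $\Sigma_0^{-1/2}(X_i-\mu_0)$ to radius $13\sqrt d$. Their empirical mean and covariance have sensitivity $O(\sqrt d/n)$ and $O(d/n)$, respectively.
\item Apply the Gaussian mechanism to each, at cost $\rho_0$ apiece, to obtain $v$ and $\Xi$.
\item Let $\theta_1=(\mu_0+\Sigma_0^{1/2}v,\ \Sigma_0^{1/2}\,\Xi\,\Sigma_0^{1/2})$. If this is not a point of $\Theta$ that is $10$-close to $\theta_0$, set $\theta_1=\theta_0$. Return $\theta_1$.
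\end{enumerate}
\end{algorithm}

For fixed $\theta_0$ this algorithm is $2\rho_0$-zCDP, and its output is always $10$-close to $\theta_0$. Empirical covariances, here and below, are normalized by the number of points.

\section{Testing a Preconditioner}

This section uses the parameters
\[
L=d^{1/4},\qquad s_1=\frac{n}{100L},\qquad s_2=(1-\gamma)n,\qquad m=\lceil d^{5/4}\rceil,\qquad j=\lceil25L/\gamma\rceil+1 .
\]

\subsection{A Low-Sensitivity Score}

Given $X$ and $\theta=(\mu,\Sigma)$, let $y_i=\Sigma^{-1/2}(X_i-\mu)$, $z_i=\binom{y_i}{1}$ and $\psi_i=z_iz_i^\top-I$. We regard $\psi_i$ as a column vector in the Euclidean space $\Sym_{d+1}$. Call $w\in[0,1]^n$ \emph{feasible} if $w_i=0$ whenever $\|y_i\|_2^2>2d$, and there is a vector $\xi$ of norm at most $1/10$ such that
\begin{equation}\label{eq:sdp}
\frac1n\sum_iw_i\binom{1}{\psi_i}\binom{1}{\psi_i}^{\!\top}\preceq\begin{pmatrix}1&\xi^\top\\ \xi&L\,I\end{pmatrix}.
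\end{equation}
These constraints are convex in $(w,\xi)$, and an eigenvector computation separates over them. They hold for every allowed $\xi$ when all the weights not forced to zero lie in $[0,c/d^2]$. Hence the ellipsoid method~\cite{GLS88} finds, deterministically and in polynomial time, a feasible $w$ whose sum $|w|$ is within $\gamma$ of the maximum. With this $w$, define the \emph{score}
\[
s_X(\theta)=n-|w| .
\]
Setting a weight to zero preserves feasibility. So the maximum changes by at most $1$ between neighbors, and
\begin{equation}\label{eq:sens}
|s_X(\theta)-s_{X'}(\theta)|\le1+\gamma .
\end{equation}
We say that $\theta$ has \emph{level} $1$ if $s_X(\theta)<s_1$, level $2$ if $s_1\le s_X(\theta)<s_2$, and level $3$ otherwise.

\subsection{Candidates That Fit the Data Have Short Descriptions}

Let $\Lambda=\{v\in d^{-2}\mathbb Z^d:\|v\|_\infty\le d\sqrt\kappa\}$, and define the index sets
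\[
\cI_1=[n]^m,\qquad \cI_2=[n]^m\times(\{\pm1\}\times\Lambda)^j,\qquad \cI_3=\{*\}.
\]
An index $\iota\in\cI_1$ lists $m$ data points. Its \emph{center} $\theta_X(\iota)$ is their empirical mean and covariance. An index in $\cI_2$ also lists signs $\sigma_l$ and vectors $v_l$, and in its center we add $\sum_l\sigma_lv_lv_l^\top$ to the covariance. By~\eqref{eq:n},
\begin{equation}\label{eq:sizes}
\log|\cI_1|\le d^2,\qquad \log|\cI_2|=O\big(d^2+\gamma^{-1}d^{5/4}\log\kappa\big).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $X$ be any dataset. Suppose $\theta$ is $10$-close to a point of $\Omega$ and has level $\ell\in\{1,2\}$. Then a deterministic polynomial-time procedure finds $\iota\in\cI_\ell$ such that $\theta_X(\iota)$ is $2$-close to $\theta$.
\end{lemma}
\begin{proof}
Let $w$ be the weights that define the score, so $|w|>\gamma n$. Put $M=\sum_iw_iz_iz_i^\top/|w|$. By Cauchy--Schwarz and~\eqref{eq:sdp}, every unit vector $P\in\Sym_{d+1}$ satisfies $(\sum_iw_i\langle\psi_i,P\rangle)^2\le|w|nL$. Therefore
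\begin{equation}\label{eq:frob}
\|M-I\|_F^2\le L/\gamma .
\end{equation}

\emph{Choosing the list.} Let $A=z_iz_i^\top-M$, with $i$ drawn in proportion to $w_i$. Then $\E A=0$, $\|A\|_2\le2d+1$, and $\|\E A^2\|_2\le V:=(2d+1)\|M\|_2=O(d^{9/8}\gamma^{-1/2})$. For $t=d^{-6/5}$ we thus have $\E e^{\pm tA}\preceq e^{t^2V}I$. Let $\Psi(B)=\tr e^{tB}+\tr e^{-tB}$. The Golden--Thompson inequality gives $\E\Psi(B+A)\le e^{t^2V}\Psi(B)$ for every symmetric $B$.

Starting from $B=0$, choose $m$ indices from the support of $w$ one at a time, each minimizing the new value of $\Psi$. The final value is at most $(2d+2)e^{mt^2V}$. So the average $\bar M$ of the chosen matrices $z_iz_i^\top$ satisfies
\[
\|\bar M-M\|_2\le\frac{\log(2d+2)}{mt}+tV\le0.01 .
\]
Write $\bar M=W(\bar y,\Xi)$, so that $\bar y$ and $\Xi$ are the empirical mean and covariance of the chosen $y_i$. We have $\|\bar y\|_2^2\le2d$ and $0\preceq\Xi\preceq2dI$. To get a $2$-close center, it is therefore enough to bring its covariance, in the coordinates of the $y_i$, within $0.4$ of $I$ in operator norm.

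\emph{Level 1.} The difference of the two sides of~\eqref{eq:sdp} is positive semidefinite. Its top left entry is $s_X(\theta)/n\le1/(100L)$, and its bottom right block is at most $LI$. Its off-diagonal block $\xi-\frac1n\sum_iw_i\psi_i$ thus has norm at most $0.1$. Hence $\|M-I\|_F\le0.2\,n/|w|\le0.21$. By~\eqref{eq:W}, $\|\Xi-I\|_2\le0.22+0.22^2<0.3$, and the list itself is the required index.

\emph{Level 2.} By~\eqref{eq:frob}, at most $25L/\gamma$ eigenvalues of $M-I$ exceed $0.2$ in absolute value. The matrix $\Xi$ is the top left block of $\bar M$ minus $\bar y\bar y^\top$. So $\Xi-I$ is the sum of a matrix of operator norm at most $0.21$ and a matrix of rank at most $j$. Consequently at most $j$ of its eigenvalues exceed $0.3$ in absolute value. Canceling these gives signs $\sigma_l$ and vectors $u_l$, possibly zero, with $\|u_l\|_2^2\le2d$ and
\[
\Big\|\Xi+\sum_{l\le j}\sigma_lu_lu_l^\top-I\Big\|_2\le0.3 .
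\]
Round $\Sigma^{1/2}u_l$ to a point $v_l\in d^{-2}\mathbb Z^d$. Since $\frac1{30}I\preceq\Sigma\preceq30\kappa I$, we have $v_l\in\Lambda$ and $\|\Sigma^{-1/2}v_l-u_l\|_2=O(d^{-3/2})$. Rounding changes the displayed matrix by $O(j/d)=o(1)$, which completes the proof.
\end{proof}

For $\theta$ that is $10$-close to a point of $\Omega$, define its \emph{label} on $X$ to be the pair $(\ell,\iota)$. Here $\ell$ is its level, and $\iota$ is the index found by Lemma~\ref{lem:cover}, or $*$ if $\ell=3$.

\subsection{Two Noisy Tests}

For a score $s$, let $[s]$ be the point of the interval $[2s_1,s_2]$ nearest to $s$. The tests use independent noise:
\begin{align*}
\text{Test 1 passes if }\ &\min\{s,s_1\}+\cN\big(0,\tfrac1{2\rho_0}\big)\le s_1/2,\\
\text{Test 2 passes if }\ &[s]+\cN\big(0,\tfrac1{2\rho}\big)\le3s_1 .
\end{align*}
Let $p_1(s)$ and $p_2(s)$ be their passing probabilities. At levels 2 and 3, $p_1(s)$ equals the constant $p_1^*:=p_1(s_1)$. At level 3, $p_2(s)$ equals the constant $p_2^*:=p_2(s_2)$.

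\begin{lemma}\label{lem:tests}
We have $p_1^*\le1/|\cI_2|$ and $p_2^*\le\inf_\Omega P_\Omega\le1/\nu(\Omega)$.
\end{lemma}
\begin{proof}
By the Gaussian tail bound and~\eqref{eq:n},
\[
\log(1/p_1^*)\ge\rho_0s_1^2/4\ge c\gamma\,\big(d^{7/2}+d^{3/2}\log\kappa\big),
\]
which exceeds the bound on $\log|\cI_2|$ in~\eqref{eq:sizes}. Similarly,
\[
\log(1/p_2^*)\ge\rho(s_2-3s_1)^2=(1-\gamma-o(1))^2\rho n^2\ge H+\gamma\rho n^2 .
\]
Since $H'=o(\rho n^2)$, the second claim follows from Lemma~\ref{lem:volume}.
\end{proof}

\section{The Private Learner}\label{sec:learner}

\subsection{The Algorithm}

The last step is a Gaussian mechanism whose signal fades out as the score approaches $s_1$.

\begin{algorithm}[$\textsc{Release}(X,\theta_1)$, where $\theta_1=(\mu_1,\Sigma_1)$]\leavevmode
\begin{enumerate}
\item Let $\tilde y_i$ be $\Sigma_1^{-1/2}(X_i-\mu_1)$ clipped to radius $\sqrt{(1+\gamma)d}$. Let $F$ be the projection of $\frac1n\sum_i\tilde y_i\tilde y_i^\top-I$ onto the unit Frobenius ball.
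\item Let $\chi$ be the point of $[0,1]$ nearest to $2-2s_X(\theta_1)/s_1$, and let $\sigma=d/(n\sqrt\rho)$.
\item Return $\hat\mu=\mu_1$ and $\hat\Sigma=\Sigma_1^{1/2}(I+\chi F+\sigma G)\Sigma_1^{1/2}$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[$\textsc{Learn}(X)$]
Run the main branch with probability $1-b$, and the auxiliary branch otherwise. The choice of branch is not revealed.

\smallskip\noindent\emph{Main branch.}
\begin{enumerate}
\item Let $\theta_0\gets\textsc{Propose}(X)$. Return $\bot$ unless $\theta_0\in\Omega$.
\item Let $\theta_1\gets\textsc{Refine}(X,\theta_0)$ and $s\gets s_X(\theta_1)$.
\item If both tests pass on $s$, return $\textsc{Release}(X,\theta_1)$. Otherwise return $\bot$.
\end{enumerate}
\emph{Auxiliary branch.}
\begin{enumerate}
\item Draw $\ell\in\{1,2,3\}$ and then $\iota\in\cI_\ell$, both uniformly. If $\ell=3$, let $P=P_\Omega$. Otherwise let $P=K_{\theta_X(\iota)}$, returning $\bot$ if this center is not in $\Theta$.
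\item Draw $\theta_0\sim P$. Return $\bot$ unless $\theta_0\in\Omega$.
\item Let $\theta_1\gets\textsc{Refine}(X,\theta_0)$ and $s\gets s_X(\theta_1)$. Return $\bot$ unless $\theta_1$ has label $(\ell,\iota)$.
\item With probability
\begin{equation}\label{eq:accept}
\frac{3|\cI_\ell|\,\tau\,p_1(s)p_2(s)}{b\,P(\theta_0)}
\end{equation}
return $\textsc{Release}(X,\theta_1)$. Otherwise return $\bot$.
\end{enumerate}
\end{algorithm}

Each step takes time polynomial in $n$ and $d$. The auxiliary branch serves only to supply the constant $\tau$ required by Lemma~\ref{lem:floor}.

\begin{lemma}\label{lem:law}
On every dataset, the quantity~\eqref{eq:accept} is at most $1$ whenever it is used. Let $\mathrm{Ref}_X(\cdot\mid\theta_0)$ be the law of $\textsc{Refine}(X,\theta_0)$. The sub-probability law of the pair $(\theta_0,\theta_1)$ with which \textsc{Learn} reaches \textsc{Release} is
\begin{equation}\label{eq:law}
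\mathbf 1_\Omega(\theta_0)\,\big((1-b)f_X(\theta_0)+\tau\big)\,p_1(s)p_2(s)\ \nu(d\theta_0)\,\mathrm{Ref}_X(d\theta_1\mid\theta_0),\qquad s=s_X(\theta_1).
\end{equation}
\end{lemma}
\begin{proof}
Take $\theta_0\in\Omega$ and a $10$-close $\theta_1$ with label $(\ell,\iota)$, and let $P$ be the distribution attached to this label. If $\ell\le2$, then $\theta_0$ is $40$-close to $\theta_X(\iota)$, so $P(\theta_0)\ge e^{-C_0d^2}$. Also $|\cI_\ell|p_1(s)\le e^{d^2}$, by~\eqref{eq:sizes} at level 1 and by Lemma~\ref{lem:tests} at level 2. Thus~\eqref{eq:accept} is at most $3e^{-d^2}/b\le1$. If $\ell=3$, then $P(\theta_0)\ge p_2(s)>0$ by Lemma~\ref{lem:tests}, and~\eqref{eq:accept} is at most $3\tau/b\le1$.

The main branch contributes the term with $f_X$. In the auxiliary branch, a given pair $(\theta_0,\theta_1)$ survives Step 3 for exactly one choice of $(\ell,\iota)$. That choice is made with probability $b/(3|\cI_\ell|)$, and it gives $\theta_0$ the positive density $P(\theta_0)$. Multiplying by~\eqref{eq:accept} gives the term with $\tau$.
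\end{proof}

\subsection{Privacy Analysis}

\begin{theorem}\label{thm:privacy}
\textsc{Learn} is $(1+O(\gamma))\rho$-zCDP.
\end{theorem}
\begin{proof}
Fix neighbors $X,X'$. We construct a second algorithm, tailored to this pair, that has the same output law as \textsc{Learn} on both datasets and is easy to analyze.

Let $\Omega_1$ consist of the points of $\Omega$ that are $40$-close to $\theta_X(\iota)$ or $\theta_{X'}(\iota)$ for some $\iota\in\cI_1$. Let $\Omega_2$ consist of the points of $\Omega\setminus\Omega_1$ with the same property for $\cI_2$, and let $\Omega_3$ be the rest of $\Omega$. By Lemma~\ref{lem:cover}, on both datasets every possible refinement of a point of $\Omega_2$ has level at least 2, and every possible refinement of a point of $\Omega_3$ has level 3.

Define $\phi$ to be $1$ on $\Omega_1$, $p_1^*$ on $\Omega_2$, $p_1^*p_2^*$ on $\Omega_3$, and $0$ outside $\Omega$. Lemmas~\ref{lem:kernel}(b) and~\ref{lem:tests} give
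\[
\tau\int\phi\,d\nu\le\tau\Big(2|\cI_1|e^{C_0d^2}+2p_1^*|\cI_2|e^{C_0d^2}+p_2^*\nu(\Omega)\Big)\le5e^{-d^2}\le b/2 .
\]

On input $Z\in\{X,X'\}$, the second algorithm draws $\theta_0$ from the law $Q_Z$ of Lemma~\ref{lem:floor}, and stops if it gets $\bot$. It then runs \textsc{Refine}. It performs both tests if $\theta_0\in\Omega_1$, only Test 2 if $\theta_0\in\Omega_2$, and no test if $\theta_0\in\Omega_3$. It returns $\bot$ if a test fails, and otherwise runs \textsc{Release}. The omitted tests would have passed with probability exactly $\phi(\theta_0)$. So this algorithm also reaches \textsc{Release} according to~\eqref{eq:law}, and its output law is that of $\textsc{Learn}(Z)$.

On the pair $X,X'$, drawing $\theta_0$ costs $4\rho_0$, refining costs $2\rho_0$, and Test 1 costs at most $(1+\gamma)^2\rho_0$. It remains to bound the cost of publishing both the result of Test 2 and $\chi F+\sigma G$, for fixed $\theta_1$. Let $s,s'$ be the two scores.

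If either score exceeds $2s_1$, then by~\eqref{eq:sens} both exceed $s_1$. Then $\chi=0$ on both datasets, so only Test 2 has a cost, which is at most $(1+\gamma)^2\rho$.

Otherwise $[s]=[s']$, and Test 2 costs nothing. For vectors $y,y'$ of squared norm at most $(1+\gamma)d$,
\[
\|yy^\top-y'y'^\top\|_F^2=\|y\|_2^4+\|y'\|_2^4-2\langle y,y'\rangle^2\le2(1+\gamma)^2d^2 .
\]
Projection is a contraction and $\|F\|_F\le1$. Hence $\chi F$ moves by at most
\[
\frac{\sqrt2(1+\gamma)d}{n}+\frac{2(1+\gamma)}{s_1}\le\frac{\sqrt2(1+2\gamma)d}{n},
\]
and its release costs at most $(1+2\gamma)^2\rho$. In both cases the total is $(1+O(\gamma))\rho$.
\end{proof}

\subsection{Accuracy Analysis}

Now let the $X_i$ be independent samples from $\cN(\mu,\Sigma)$, where $\theta=(\mu,\Sigma)\in\cG$. Put $g_i=\Sigma^{-1/2}(X_i-\mu)$, $\bar g=\frac1n\sum_ig_i$, $S=\frac1n\sum_ig_ig_i^\top$, and $\varphi_i=\binom{g_i}1\binom{g_i}1^{\!\top}-I$.

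\begin{lemma}[Regularity conditions]\label{lem:regular}
With probability $1-O(\gamma^{-2}d^{-2})$, all of the following hold.
\begin{enumerate}
\item[(R1)] $\|g_i\|_2^2\le(1+\gamma/2)d$ for every $i$.
\item[(R2)] The average of the $\varphi_i$ over each block has operator norm at most $1/5$.
\item[(R3)] $\|\bar g\|_2$ and $\|S-I\|_2$ are at most $5\sqrt{d/n}$.
\item[(R4)] $\|S-I\|_F^2\le(1+\gamma)d^2/n$.
\item[(R5)] $\frac1n\sum_i\langle\varphi_i,P\rangle^2\le\frac L4\|P\|_F^2$ for every $P\in\Sym_{d+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The singular values of a $q\times d$ standard Gaussian matrix with $q\ge d$ lie in $\sqrt q\pm2\sqrt d$, except with probability $2e^{-d/2}$~\cite{Ver12}. Together with $\chi^2$ tail bounds and a union bound over $e^{O(\sqrt d)}$ events, this gives (R1)--(R3).

For (R4), let $A_i=g_ig_i^\top-I$. It has mean zero and covariance $2I$ as a vector in $\Sym_d$. The sum $\|S-I\|_F^2=n^{-2}\sum_{i,l}\langle A_i,A_l\rangle$ has mean $d(d+1)/n$. Its diagonal part has variance $O(d^4/n^3)$ and its off-diagonal part has variance $O(d^2/n^2)$. Since $n\ge d^2$, Chebyshev's inequality gives the claim.

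For (R5), regard $\varphi_i$ as a vector. Its second moment matrix is at most $2I$, and its squared norm is at most $9d^2\le n$ when $\|g_i\|_2^2\le2d$. The matrix Chernoff bound~\cite{Tro12} concerns a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $B$, whose expectation has norm at most $a$. It says that the sum has norm at least $t\ge ea$ with probability at most $q(ea/t)^{t/B}$. Apply it to $\varphi_i\varphi_i^\top\mathbf 1[\|g_i\|_2^2\le2d]$ with $B=n$, $a=2n$ and $t=nL/4$. The failure probability is at most $(d+1)^2(8e/L)^{L/4}=o(d^{-2})$.
\end{proof}

\begin{theorem}\label{thm:accuracy}
With probability at least $1-1/d$, \textsc{Learn} returns $(\hat\mu,\hat\Sigma)\in\Theta$ with
\[
\tv\big(\cN(\mu,\Sigma),\cN(\hat\mu,\hat\Sigma)\big)\le(1+O(\gamma))\alpha .
\]
\end{theorem}
\begin{proof}
Assume that (R1)--(R5) hold and that the main branch is chosen. Assume also that each standard Gaussian vector drawn by the algorithm has norm at most $2\sqrt d$, and each standard Gaussian matrix has operator norm at most $3\sqrt d$. These events, and the further ones named below, fail with total probability $O(\gamma^{-2}d^{-2})\le1/d$.

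\emph{The proposal.} By (R2), $0.8W(\theta)\preceq W_i\preceq1.2W(\theta)$ for each block. So all blocks agree, $U=k$, and Step 3 of \textsc{Propose} is passed except with probability $e^{-d^2}$. By~\eqref{eq:W}, the covariance of $\bar\theta$ is between $0.76\Sigma$ and $1.24\Sigma$, and its mean is within $0.2$ of $\mu$ in $\|\cdot\|_\Sigma$. Each of the two draws changes the covariance by a factor in $[0.7,1.3]$ and moves the mean by at most $2\sqrt d$ in the current norm. Hence
\[
\tfrac13\Sigma\preceq\Sigma_0\preceq3\Sigma,\qquad\|\mu_0-\mu\|_\Sigma\le5\sqrt d .
\]
In particular $\theta_0\in\Omega$, and \textsc{Refine} clips no point.

\emph{The refinement.} By (R3) and~\eqref{eq:n}, the pair computed by \textsc{Refine} satisfies
\begin{equation}\label{eq:refined}
\|\mu_1-\mu\|_\Sigma+\|\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}-I\|_2=O\left(\sqrt{\frac dn}+\frac{d^{3/2}}{n\sqrt{\rho_0}}\right)=O\left(\frac{\alpha}{\sqrt{\gamma d}}\right).
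\end{equation}
This pair is $10$-close to $\theta_0$, so it is returned as $\theta_1$.

\emph{The tests.} The vectors that define $s_X(\theta_1)$ are $z_i=T\binom{g_i}1$, where
\[
T=\begin{pmatrix}\Sigma_1^{-1/2}\Sigma^{1/2}&\Sigma_1^{-1/2}(\mu-\mu_1)\\0&1\end{pmatrix}.
\]
By~\eqref{eq:refined}, $\|T\|_2=1+o(1)$ and $\|TT^\top-I\|_F=O(\gamma)$. So (R1) gives $\|y_i\|_2^2\le(1+\gamma)d$. We have $\psi_i=T\varphi_iT^\top+(TT^\top-I)$. By (R3) and (R4), the average $\bar\psi$ therefore has Frobenius norm $O(\gamma)\le1/10$. By (R5), $\frac1n\sum_i\langle\psi_i,P\rangle^2\le L$ for every unit $P$.

It follows that the all-ones vector is feasible, with $\xi=\bar\psi$, and so $s_X(\theta_1)\le\gamma$. Both tests then pass except with probability $e^{-d^2}$. In \textsc{Release} we have $\chi=1$, and neither the clipping nor the projection has any effect.

\emph{The final error.} Let $v=\Sigma^{-1/2}(\mu_1-\mu)$ and $B=\Sigma^{-1/2}\Sigma_1^{1/2}$. Then
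\[
E:=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I=(S-I)+\sigma BGB^\top+\big(vv^\top-v\bar g^\top-\bar gv^\top\big).
\]
The last term has Frobenius norm $o(\alpha)$. Moreover $\|B\|_2=1+o(1)$ and $\sigma=O(\alpha/d)$, so $\|E\|_2=o(\alpha)$.

Given everything before the draw of $G$, the inner product $\langle S-I,\sigma BGB^\top\rangle$ is a centered Gaussian with standard deviation $O(\alpha^2/d)$. Except with probability $e^{-d}$, it is at most $\gamma\alpha^2$ and also $\|G\|_F^2\le(1+\gamma)d^2/2$. By (R4) and~\eqref{eq:roots},
\[
\|E\|_F^2\le(1+O(\gamma))\left(\frac{d^2}{n}+\frac{d^4}{2\rho n^2}\right)+O(\gamma\alpha^2)\le(1+O(\gamma))\,4\pi\alpha^2 .
\]
Lemma~\ref{lem:tv} now shows that the output is within $(1+O(\gamma))\alpha$ of $\cN(\mu_1,\Sigma)$. That Gaussian is within $\|v\|_2=o(\alpha)$ of $\cN(\mu,\Sigma)$.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
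Run \textsc{Learn} with $\alpha/(1+C\gamma)$ and $\rho/(1+C\gamma)$ in place of $\alpha$ and $\rho$. Replace any output outside $\Theta$ by $(0,I)$. The bounds~\eqref{eq:n} hold for the new parameters. For a large enough absolute constant $C$, Theorems~\ref{thm:privacy} and~\ref{thm:accuracy} give $\rho$-zCDP and error at most $\alpha$. The number of samples is $(1+O(\gamma))n_\star$. Choose $\gamma$ small enough in terms of $\eta$, and let $\alpha_0=\gamma^2$.
\end{proof}

\section{Lower Bounds for Private Gaussian Estimation}

Fix a $\rho$-zCDP learner for $\cG$ that uses $n$ samples and has error at most $\alpha$ with probability at least $1-\gamma^2$. No growth condition is needed in this section. Theorem~\ref{thm:lower} follows from Theorems~\ref{thm:range} and~\ref{thm:acc} by choosing $\gamma$ small in terms of $\eta$ and setting $\alpha_0=\beta_0=\gamma^2$.

\subsection{The Cost of the Range}

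This is the packing argument of~\cite{BS16}, applied with the volume estimate of Lemma~\ref{lem:volume}.

\begin{theorem}\label{thm:range}
If $\nrng\ge\nacc$, then $n\ge(1-O(\gamma))\nrng$.
\end{theorem}
\begin{proof}
Take a maximal set $\mathcal P\subseteq\cG$ whose Gaussians are pairwise more than $2\alpha$ apart in total variation. Two Gaussians within distance $2\alpha$ have $2$-close parameters, as their one-dimensional projections show. Lemmas~\ref{lem:kernel}(b) and~\ref{lem:volume} therefore give $\log|\mathcal P|\ge H-O(H')$.

The learner identifies a uniformly random member of $\mathcal P$ with probability at least $1-\gamma^2$. By convexity of KL divergence, its output has mutual information at most $\rho n^2$ with that member. Fano's inequality yields
\[
\rho n^2\ge(1-\gamma^2)(H-O(H'))-\log2 .
\]
By hypothesis $H\ge\rho\,\nacc^2\ge d^4$, so $H'=o(H)$ and the claim follows.
\end{proof}

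\subsection{The Cost of Accuracy}

\begin{theorem}\label{thm:acc}
We have $n\ge(1-O(\gamma))\nacc$.
\end{theorem}

The proof rests on two lemmas. The first limits the information carried by a private output.

\begin{lemma}\label{lem:fisher}
Let $X_1,\dots,X_n$ be i.i.d., and let $\zeta_i=\zeta(X_i)\in\R^N$ have mean zero and identity covariance. Let $Y$ be the output of a $\rho$-zCDP algorithm with finite range, where $\rho\le1$. Then $J=\E\big\|\E[\sum_i\zeta_i\mid Y]\big\|_2^2$ satisfies
\[
\frac1J\ge\frac{n-1}{n^2N}+\frac1{n^2V},\qquad\text{where } V=\rho+C\rho^{3/2}.
\]
\end{lemma}
\begin{proof}
Fix $i$ and the other samples $X_{-i}$. Let $p_x$ be the law of $Y$ when $X_i=x$. By privacy these laws have a common support. Let $x,x'$ be independent samples, and put $\bar p=\E_xp_x$, $u_x=p_x/\bar p-1$ and $v(y)=\E_xu_x(y)^2$. We first show that
\begin{equation}\label{eq:chi}
\sum_y\bar p(y)v(y)\le V .
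\end{equation}

Let $\mathcal L=\log(p_x/p_{x'})$. Privacy in both directions gives $\E_{p_{x'}}e^{\lambda\mathcal L}\le e^{\lambda(\lambda-1)\rho}$ for $\lambda\notin[0,1]$. Taking $\lambda=\pm5/\sqrt\rho$ shows that $\E_{p_{x'}}e^{5|\mathcal L|/\sqrt\rho}=O(1)$. Since $(e^{\mathcal L}-1)^4\le24\rho^2e^{5|\mathcal L|/\sqrt\rho}$, we get $\sum_y(p_x-p_{x'})^4/p_{x'}^3=O(\rho^2)$. This expression is convex in $p_{x'}$, so $\sum_y\bar p\,u_x^4=O(\rho^2)$. Hence $\sum_y\bar p\,|u_x|^3=O(\rho^{3/2})$.

We have $\E_{x'}(1+u_{x'})^{-1}\ge1$ by Jensen's inequality, and $(1+u)^{-1}\ge1-u+u^2-u^3$ for all $u>-1$. Privacy at order $2$ therefore gives
\[
e^{2\rho}\ge\E_{x,x'}\sum_y\frac{p_x^2}{p_{x'}}=\sum_y\bar p\,(1+v)\,\E_{x'}\frac1{1+u_{x'}}\ge1+2\sum_y\bar p\,v-O(\rho^{3/2}).
\]
This proves~\eqref{eq:chi}.

Now let $T=T(Y)=\E[\sum_l\zeta_l\mid Y]$, $T_i=\E[T\mid X_{-i}]$ and $a_i=\E\langle\zeta_i,T\rangle$. Then $\sum_ia_i=J$. Because $\zeta_i$ is centered,
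\[
\E\big[\langle\zeta_i,T\rangle\mid X_{-i}\big]=\sum_y\bar p(y)\,\E_x\big[u_x(y)\langle\zeta(x),T(y)-T_i\rangle\big].
\]
Cauchy--Schwarz, \eqref{eq:chi} and the identity covariance of $\zeta$ give
\[
a_i^2\le V\,\E\|T-T_i\|_2^2=V\big(J-\E\|T_i\|_2^2\big).
\]
The random vectors $\zeta_l/\sqrt N$ are orthonormal in $L^2$, and $\E\langle\zeta_l,T_i\rangle=a_l$ for $l\ne i$. By Bessel's inequality, $\E\|T_i\|_2^2\ge\sum_{l\ne i}a_l^2/N$. Summing over $i$, we obtain
\[
\Big(1+\frac{V(n-1)}N\Big)\sum_ia_i^2\le nVJ .
\]
The lemma follows from $\sum_ia_i^2\ge J^2/n$.
\end{proof}

The second lemma limits the set of covariances that one output can approximate. Fix an orthonormal basis of $\Sym_d$, and let $\mathcal C=[-u,u]^N$ with $u=\alpha/(\gamma\sqrt N)$. Each $\Delta\in\mathcal C$ has $\|\Delta\|_F\le\alpha/\gamma\le\gamma$. Write $P_\Delta=\cN(0,I+\Delta)$ and $r=2\sqrt\pi\,\alpha$.

\begin{lemma}\label{lem:iso}
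Let $A\subseteq\mathcal C$ be compact, with $\tv(P_\Delta,P_{\Delta'})\le(2+\gamma)\alpha$ for all $\Delta,\Delta'\in A$. Then
\[
\vol(A)\le v_0:=\big((1+C\gamma)\,2\pi e\,r^2/N\big)^{N/2}.
\]
\end{lemma}
\begin{proof}
For $\Delta,\Delta'\in A$, let $E=(I+\Delta)^{-1/2}(\Delta'-\Delta)(I+\Delta)^{-1/2}$. Then $\|E\|_F\le3\alpha/\gamma\le3\gamma$. Obtain $E'$ from $E$ by setting to zero the $q=\lceil\gamma^{-4}\rceil$ eigenvalues of largest absolute value. Then $\|E'\|_2\le\|E\|_F/\sqrt q\le3\gamma\alpha$. Passing to a marginal cannot increase total variation, so $\tv(\cN(0,I),\cN(0,I+E'))\le(2+\gamma)\alpha$. Lemma~\ref{lem:tv} gives $\|E'\|_F\le(2+O(\gamma))r$.

Consequently each point of $\frac12(A-A)$ is within Frobenius distance $(1+O(\gamma))r$ of a matrix of rank at most $q$ and Frobenius norm at most $2\alpha/\gamma$. Rounding eigenvalues and eigenvectors gives a $\gamma\alpha$-net of these matrices of size $e^{O(qd\log(1/\gamma))}=e^{o(N)}$. So $\frac12(A-A)$ is covered by $e^{o(N)}$ balls of radius $(1+O(\gamma))r$. A ball of radius $t$ has volume at most $(2\pi et^2/N)^{N/2}$. Finally, the Brunn--Minkowski inequality gives $\vol(A)\le\vol(\frac12(A-A))$.
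\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Since $\kappa\ge2$, rescaling the data turns the learner into one that works for every $P_\Delta$ with $\Delta\in\mathcal C$. Divide $\mathcal C$ into finitely many closed subcubes, each of diameter at most $\gamma\alpha/2$ in total variation. Let $Y$ be the union of the subcubes that contain some $\Delta'$ with $P_{\Delta'}$ within $\alpha$ of the learner's output. Then $Y$ is $\rho$-zCDP and has finite range. It contains the true $\Delta$ with probability at least $1-\gamma^2$. By the triangle inequality it always satisfies the hypothesis of Lemma~\ref{lem:iso}.

Draw the coordinates of $\Delta$ independently, with density $u^{-1}\cos^2(\pi t/(2u))$ on $[-u,u]$. The Fisher information matrix of this prior has trace $J_0=\pi^2N/u^2=O(\gamma^2)N^2/r^2$. Conditioning on whether $\Delta\in Y$, and using $\vol(\mathcal C)\le\gamma^{-N}v_0$, we can bound the conditional differential entropy:
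\begin{equation}\label{eq:entropy}
h(\Delta\mid Y)\le\log2+\log v_0+\gamma^2N\log(1/\gamma).
\end{equation}

Let $I_Y(\Delta)$ be the trace of the Fisher information matrix of $Y$ at $\Delta$. Efroimovich's inequality~\cite{Efr79}, in the form given in~\cite[Section 2.2]{ALPC19}, states that
\[
\frac1{2\pi e}\exp\Big(\frac2Nh(\Delta\mid Y)\Big)\ge\frac{N}{J_0+\E\,I_Y(\Delta)} .
\]
Its regularity condition is that $\sum_y\nabla_\Delta\Pr[Y=y\mid\Delta]=0$. This holds because the sum is finite and each probability is smooth in $\Delta$. Combining the inequality with~\eqref{eq:entropy}, we find a $\Delta\in\mathcal C$ with
\[
I_Y(\Delta)\ge(1-O(\gamma))N^2/r^2 .
\]

Fix this $\Delta$, and let $\Sigma=I+\Delta$ and $\zeta(x)=(\Sigma^{-1/2}xx^\top\Sigma^{-1/2}-I)/\sqrt2$. Under $P_\Delta$, the vector $\zeta\in\Sym_d$ has mean zero and identity covariance. The gradient in $\Delta$ of the log-likelihood of one sample is $\Sigma^{-1/2}\zeta(x)\Sigma^{-1/2}/\sqrt2$. The corresponding gradient for $Y$ is the conditional expectation, given $Y$, of the sum of these gradients. Thus $I_Y(\Delta)\le(1+O(\gamma))J/2$, with $J$ as in Lemma~\ref{lem:fisher}. That lemma and $N\ge d^2/2$ give
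\begin{equation}\label{eq:final}
4\pi\alpha^2=r^2\ge(1-O(\gamma))\frac{2N^2}{J}\ge(1-O(\gamma))\left(\frac{d^2(n-1)}{n^2}+\frac{d^4}{2Vn^2}\right).
\end{equation}
Since $V=O(1)$, this forces $n\ge cd^2$. We may therefore replace $n-1$ by $n$ in~\eqref{eq:final}.

If $\rho\le\gamma^2$, then $V\le(1+O(\gamma))\rho$, and comparing~\eqref{eq:final} with~\eqref{eq:roots} gives $n\ge(1-O(\gamma))\nacc$. If $\rho>\gamma^2$, then $\alpha^2/\rho\le\gamma^2$, so $\nacc\le(1+O(\gamma^2))d^2/(4\pi\alpha^2)$. In that case the first term of~\eqref{eq:final} already gives the result.
\end{proof}

\end{document}
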